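# A White-Noise Barrier for Convex and Nonconvex G-Norm Signal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonconvex jump penalties are used in signal decomposition to improve on the accuracy of convex models. We bound this improvement for the cartoon–smooth–oscillation model of Girometti, Huska, Lanza and Morigi, when the oscillation is Gaussian white noise. For every large length $N$ we construct a bounded cartoon with 32 jumps on which, with probability tending to one, all global minimizers have mean square error at least of order $N^{-2/3}$. The bound holds simultaneously for all concave jump penalties, all regularizers of the smooth part and all parameter values. With reflective boundary conditions, the convex model already attains $(\log N/N)^{2/3}$ for cartoons with boundedly many bounded jumps and Lipschitz trends. Solving the nonconvex model exactly therefore gains at most a logarithmic factor in the worst case. For two-component total variation models, again with reflective conditions, we also find the exact rate when the G-norm is replaced by any $W^{-1,p}$ norm. It is $N^{-6/11}$ for $H^{-1}$.

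**Keywords** Nonconvex optimization · Signal decomposition · G-norm · White noise · Lower bounds

**Mathematics Subject Classification** 65K10 · 62G08 · 94A12

## 1 Introduction

Measured signals often combine abrupt level changes, a slow drift and noise. Variational methods separate these parts by giving each one its own energy. Girometti, Huska, Lanza and Morigi [6] split $f\in\mathbb R^N$ into a cartoon $c$, a smooth trend $s$ and an oscillation $o=\mathrm D^Tg$ by solving

$$
\min_{c,s,g}\ \gamma_1\sum_{i=1}^N\phi(|(\mathrm Dc)_i|;a)+\frac{\gamma_2}{2}\|\mathrm Hs\|_2^2+\|g\|_\infty
\quad\text{s.t.}\quad c+s+\mathrm D^Tg=f,\ \ \sum_ic_i=0. \tag{1}
$$

Here $\mathrm D$ and $\mathrm H$ are first and second difference matrices, and the last term represents Meyer's G-norm of $o$. The minimax concave (MC) penalty $\phi(t;a)$ equals $t-at^2/2$ for $t\le 1/a$ and is constant beyond. The case $a=0$ is convex and is called the *predictor*. Its solution initializes the nonconvex *corrector*, in which $a>0$.

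The analysis in [6] concerns existence of minimizers and convergence of the algorithm. Accuracy is assessed by experiments, in several of which $o$ is white noise. One might hope to improve it by a better parameter rule, a better penalty or a global solver. We show that these three measures together cannot improve the worst-case exponent of the predictor.

The obstruction comes from the single number $r=\|g\|_\infty$. If $r$ is small, noise enters $c+s$ and causes a squared error of order $N/r^2$. If $r$ is large, a minimizer erases any rapid succession of unit jumps whose spacing is well below $r$, and this can cost order $r$. The two losses balance at $r\asymp N^{1/3}$.

For Gaussian white noise, we prove the following:

- a lower bound $N^{-2/3}$ on the worst-case mean square error of all global minimizers of (1), uniform in the penalty and the parameters, which also covers stationary points with no jump on the flat part of the penalty (Sect. 4);
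- lower bounds for global minimizers with $\|g\|_p$ in place of $\|g\|_\infty$, namely $N^{-(2p+2)/(3p+4)}$ for general penalties and $N^{-(2p+2)/(3p+5)}$ for total variation (Sect. 4);
- upper bounds for convex models with reflective boundary conditions, which match up to a logarithm for (1), with boundedly many jumps and a Lipschitz trend, and up to a constant for every $p$ in the two-component case (Sect. 5);
- the rate $(\log N/N)^{4/5}$ for a different estimator when the trend has a bounded second derivative, which shows that the barrier is due to the model (Sect. 6).

## 2 Related Works on the Accuracy of Decomposition Models

The G-norm is due to Meyer [8]. Its $\|g\|_p$ variants were introduced by Vese and Osher [12], and $p=2$ gives the model of Osher, Solé and Vese [10]. Del Álamo, Li and Munk [3] remark, in the imaging setting, that the statistical performance of G-norm and $H^{-1}$ estimators had not been analysed. The JOT model [1], which precedes (1), has an additional quadratic residual and is not covered by our bounds.

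One-dimensional total variation (TV) denoising has rate $N^{-2/3}$ on signals of bounded variation [7]. Its solution is the derivative of a taut string in a tube. Davies and Kovac [2] squeeze this tube locally, because one radius serves narrow and broad features poorly.

The closest lower bound is that of Fan and Guan [4, Theorem 4.2]. With unit noise variance and a deterministic parameter, TV denoising has worst-case squared risk at least of order $(\log N)^{-5}\sqrt{KN/w}$ over signals with $K$ jumps spaced at least $w$ apart. They contrast this with least squares under an $\ell_0$ jump penalty, whose risk is $O(K\log N)$ [4, Theorem 3.1]. The balance between fitted noise and lost features underlies their bound too. We show that under a G-norm *no* concave penalty escapes it, not even $\ell_0$. Our bound also has no logarithmic loss, and it allows data-dependent parameters and a third component. Lower bounds for nonconvex sparse regression appear in [13], but they concern bad local minimizers for specially built designs.

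Jumps with a smooth additive disturbance are estimated by a different method in [11]. The multiscale constraint of Sect. 6 comes from [2, 5, 9].

## 3 Decomposition Framework Under White Noise

We observe

$$f=c^*+s^*+\xi,\qquad \sum_ic_i^*=0,$$

where the $\xi_i$ are independent standard Gaussian variables. For a candidate pair $(c,s)$, put

$$e=c-c^*,\qquad \eta=s-s^*,\qquad \mathcal E=\|e\|_2^2+\|\eta\|_2^2 .$$

We call $\mathcal E/N$ the mean square error. The joint squared error of $(c,s,o)$, which defines the signal-to-noise ratio in [6], lies between $\mathcal E$ and $3\mathcal E$.

We write $\nabla x_i=x_{i+1}-x_i$, $\Delta x_i=x_{i+1}-2x_i+x_{i-1}$, $(\Sigma x)_i=\sum_{j\le i}x_j$ and $\mathrm{TV}(x)=\sum_{i<N}|\nabla x_i|$. The mean of $x$ is $\bar x$. A *jump* is an index $i<N$ with $\nabla x_i\neq0$, and intervals consist of integers.

As in [6], $(\mathrm Dx)_i=\nabla x_i$ for $i<N$. The last entry is $x_1-x_N$, $0$ or $x_N-x_{N-1}$ for periodic, reflective or anti-reflective boundary conditions (BC), respectively. For reflective BC, $\mathrm H=-\mathrm D^T\mathrm D$.

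**Definition 3.1** (*admissible penalty*) A function $\phi:[0,\infty)\to[0,\infty)$ is admissible if it is nondecreasing and subadditive, and vanishes exactly at $0$.

Every nonzero concave penalty $\phi\ge0$ with $\phi(0)=0$ is admissible. Examples are the TV, MC, logarithmic and $\ell_0$ penalties. With $\Phi(c)=\sum_i\phi(|(\mathrm Dc)_i|)$, we consider the models

$$
\min_{c,s,g}\ \gamma_1\Phi(c)+R(s)+\psi(\|g\|_p)
\quad\text{s.t.}\quad c+s+\mathrm D^Tg=f,\ \ \sum_ic_i=0. \tag{2}
$$

Here $\phi$ is admissible, $\gamma_1>0$, $1\le p\le\infty$, $R$ is arbitrary and $\psi$ is nondecreasing. Both $R$ and $\psi$ may take the value $+\infty$, and minimizers are required to have finite cost. Model (1) is a special case. The *two-component* model is obtained when $R$ is the indicator function of the constant vectors.

For all three BC, a feasible point satisfies

$$g_i-g_{i-1}=e_i+\eta_i-\xi_i,\qquad 2\le i\le N-2. \tag{3}$$

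A *move* is a vector $v$ supported in $[2,N-3]$. It produces the feasible point $(c',s,g')$ given by

$$\Sigma c'=\Sigma c+v,\qquad g'=g+v. \tag{4}$$

Then $\nabla c'=\nabla c+\Delta v$, while $R(s)$ and the last entry of $\mathrm Dc$ are unchanged.

## 4 Lower Bounds

In this section we construct the hard cartoons and bound the error of all global minimizers of (2). The proofs of the two lemmas are in the Appendix.

A *burst* of height $h>0$ and width $w$ consists of 32 consecutive blocks of $w$ samples, with values $h,-h,\dots,h,-h$. The cartoon $c^{k,h,w}$ begins with $k$ consecutive bursts and is zero afterwards. It has zero sum and $32k$ jumps. A burst is *quiet* if the partial sums of $\xi$ from its first sample stay within $\pm16hw$ on it.

**Lemma 4.1** *Let $c^*=c^{k,h,w}$ with $N\ge64kw$, and let $(c,s,g)$ be feasible. Suppose that a quiet burst $I$ satisfies $\sum_I(e_i^2+\eta_i^2)<h^2w/512$. Then:*

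1. *$\max_Ig-\min_Ig\le33hw$, and $c$ has 31 jumps of alternating signs in $I$.*
2. *There is a move supported in $I$ such that, for every admissible $\phi$,*
$$\Phi(c')\le\Phi(c)-15\phi(h),\qquad |g_i'|\le\max\{|g_i|,35hw\}\quad\text{for all }i.$$

A *cell* is an interval $(j,j+6\ell]\subset[3,N-3]$. With $W_t=\xi_{j+1}+\dots+\xi_{j+t}$, we call it *steep* if

$$\min_{4\ell\le t\le6\ell}W_t-\max_{0\le t\le2\ell}W_t\ge6\sqrt\ell .$$

**Lemma 4.2** *A cell is steep with probability at least an absolute constant $\pi_0\in(0,1/4]$. Suppose that $(c,s,g)$ is feasible and that $\sum(e_i^2+\eta_i^2)<1$ on a steep cell. Then $\|g\|_\infty\ge\sqrt\ell$. Moreover, some move supported in the cell raises $\Phi$ by at most $4\phi(\ell^{-1/2})$ and, for $p<\infty$, lowers $\|g\|_p^p$ by at least $\ell(\sqrt\ell/2)^p$.*

Set $\kappa=\pi_0/384$, and read $1/p$ as $0$ when $p=\infty$.

**Theorem 4.1** *Let $h>0$, and let $k,w,\ell,n$ be positive integers with $N\ge\max\{64kw,24\ell\}$, $n\le\lceil\kappa N/\ell\rceil$ and*

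$$(n\ell)^{1/p}\sqrt\ell\ \ge\ 70\,(32w)^{1/p}\,hw. \tag{5}$$

*Let $c^*=c^{k,h,w}$. There is an event, depending only on $\xi$, of probability at least $1-(4h^2w)^{-1}-e^{-\kappa N/\ell}$, on which every global minimizer of (2) satisfies*

$$\mathcal E\ge\kappa\min\{kh^2w,\ N/\ell\}. \tag{6}$$

*This holds simultaneously for all $s^*,\gamma_1,R,\psi$ and BC. For $p=\infty$ it holds for all admissible $\phi$. For $p<\infty$ it holds for those with $n\,\phi(\ell^{-1/2})\le\phi(h)$.*

*Proof* By Kolmogorov's inequality, a burst fails to be quiet with probability at most $(8h^2w)^{-1}$. By Markov's inequality, at least $k/2$ bursts are quiet, except with probability at most $(4h^2w)^{-1}$.

Place $\lfloor N/(24\ell)\rfloor\ge N/(48\ell)$ consecutive cells after sample $\lceil N/2\rceil$. By Chernoff's bound, at least $4\kappa N/\ell$ of them are steep, except with probability at most $e^{-\kappa N/\ell}$.

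Assume both events, and let a feasible point violate (6). Some quiet burst then carries a squared error below $2\kappa h^2w\le h^2w/512$. Fewer than $\kappa N/\ell$ cells carry a squared error of at least $1$, so Lemma 4.2 applies to at least $n$ cells.

Apply the move of Lemma 4.1. If $p=\infty$, then $\|g\|_\infty\ge\sqrt\ell\ge70hw$. The move therefore lowers $\Phi$ without raising $\|g\|_\infty$.

If $p<\infty$, the move raises $\|g\|_p^p$ by at most $32w(35hw)^p$. Apply also the moves of Lemma 4.2 in $n$ cells. All supports are disjoint, so by (5) the total change of $\|g\|_p^p$ is nonpositive. The total change of $\Phi$ is at most $-15\phi(h)+4n\phi(\ell^{-1/2})<0$.

In both cases the point is not a global minimizer. □

Define

$$\alpha_p=\frac{2p+2}{3p+4},\qquad \beta_p=\frac{2p+2}{3p+5},\qquad \alpha_\infty=\beta_\infty=\frac23 .$$

**Corollary 4.1** *Fix $h>0$ and $p\in[1,\infty]$. For each statement below there are a constant $\kappa'>0$ and cartoons $c^*=c^{1,h,w(N)}$ such that, with probability tending to one, it holds for all $s^*,\gamma_1,R,\psi$, all BC and all global minimizers of (2).*

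1. *For every admissible $\phi$, $\ \mathcal E/N\ge\kappa'N^{-\alpha_p}$.*
2. *For $\phi(t)=t$, $\ \mathcal E/N\ge\kappa'N^{-\beta_p}$.*

*Proof* For the first statement take $n=1$, $w=\lceil N^{1-\alpha_p}\rceil$ and $\ell=\lceil AN^{\alpha_p}\rceil$. Since $\alpha_p(\frac12+\frac1p)=(1-\alpha_p)(1+\frac1p)$, condition (5) holds for a large constant $A$. Also $\ell^{-1/2}\le h$ for large $N$.

For the second we may assume $p<\infty$. Take $w=\lceil N^{1-\beta_p}\rceil$, $\ell=\lceil AN^{\beta_p}\rceil$ and $n=\lfloor h\sqrt\ell\rfloor$. For large $A$, (5) follows from $\beta_p(\frac12+\frac3{2p})=(1-\beta_p)(1+\frac1p)$. Finally, $n=o(N/\ell)$ because $\beta_p<2/3$. □

The bound is uniform in the parameters. It therefore applies to every selection rule, including the cross-correlation principle of [6] and an oracle that knows $c^*$ and $s^*$.

**Remark 4.1** Take $p=\infty$, $n=1$, $h^4=N/(kw^3)$ and $\ell=\lceil(70hw)^2\rceil$. If $N/(kw)$ exceeds an absolute constant, (6) is a bound of order $\sqrt{kN/w}$ with probability at least $1/2$. The TV denoising solution minimizes TV in its tube $\|g\|_\infty\le r$ [2, 7], so it solves a two-component instance of (2). In this range, and for at least 32 jumps, the factor $(\log N)^{-5}$ in [4, Theorem 4.2] can thus be removed.

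We call a feasible point *stationary* if the cost has no negative one-sided derivative along a feasible direction.

**Proposition 4.1** *Let $p=\infty$ and $\psi(t)=t$, and let $\phi$ be admissible and differentiable on $(0,\infty)$. Then Theorem 4.1 also holds for every stationary point with $\phi'(|\nabla c_i|)>0$ at all jumps of $c$.*

*Proof* If (6) fails, we obtain as before a burst $I$ as in Lemma 4.1, and $\|g\|_\infty\ge70hw$. So $g$ does not take both values $\pm\|g\|_\infty$ on $I$. Suppose that $g<\|g\|_\infty$ there, the other case being symmetric.

Choose jumps $i_1<i_2<i_3$ in $I$ with signs $-,+,-$. Let $v\ge0$ be a tent function with feet $i_1,i_3$ and peak $i_2$. For small $t>0$, the move $tv$ does not raise $\|g\|_\infty$. It shrinks these three jumps at a linear rate and changes no other, so the derivative of the cost is negative. □

This covers all stationary points for logarithmic and power penalties. For the MC penalty it covers those whose jumps are all smaller than $1/a$.

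## 5 Rates Attained by the Convex Models

In this section we use reflective BC, and the proofs are in the Appendix. We first tune the predictor by prescribing the G-norm of the oscillation:

$$
\min_{c,s,g}\ \mu\,\mathrm{TV}(c)+\tfrac12\|\mathrm Hs\|_2^2\quad\text{s.t.}\quad c+s+\mathrm D^Tg=f,\ \ \sum_ic_i=0,\ \ \|g\|_\infty\le r. \tag{7}
$$

**Theorem 5.1** *Given $K,V,L>0$, there are $\varepsilon,C>0$ with the following property. Let $c^*$ have at most $K$ jumps, with $\mathrm{TV}(c^*)\le V$, and let $|\nabla s_i^*|\le L/N$ for all $i<N$. Set*

$$\ell=\lceil N^{2/3}(\log N)^{1/3}\rceil,\qquad r=18\sqrt{\ell\log N},\qquad \mu=r\lfloor\varepsilon\ell\rfloor^{-4}.$$

*With probability tending to one, uniformly over such signals, every solution of (7):*

1. *minimizes (1) for $a=0$ and some data-dependent $\gamma_1,\gamma_2>0$;*
2. *has all jumps of $c$ within distance $\ell$ of jumps of $c^*$;*
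3. *satisfies $\|s-s^*\|_\infty\le C(\log N/N)^{1/3}$ and $\mathcal E/N\le C(\log N/N)^{2/3}$.*

No spacing between the jumps is assumed. For $K\ge32$, the class contains the cartoons of Corollary 4.1 with $h=V/63$. On this class, exact minimization of the corrector improves the worst-case error of the predictor by at most a factor of order $(\log N)^{2/3}$.

Since $\alpha_p<2/3$ for finite $p$, the G-norm predictor also has a strictly better worst-case rate than the global minimizers of every model (2) with $p<\infty$, convex or not.

For two components the bounds match without a logarithm.

**Theorem 5.2** *Let $s^*$ be constant and $\mathrm{TV}(c^*)\le V$. Consider the two-component model with $\phi(t)=t$. For $p<\infty$ take $\psi(t)=t^p/p$ and $\gamma_1=N^{(p+3)\beta_p/2}$. For $p=\infty$ take $\psi(t)=t$ and $\gamma_1=N^{1/3}$. For every $\delta>0$ there is $C=C(p,V,\delta)$ such that, for large $N$ and with probability at least $1-\delta$, all minimizers satisfy*

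$$\mathcal E/N\le CN^{-\beta_p}.$$

By Corollary 4.1, $N^{-\beta_p}$ is therefore the exact worst-case rate, in probability, under optimal tuning. For the one-dimensional Osher–Solé–Vese model it is $N^{-6/11}$.

## 6 Comparison with a Multiscale Constraint

Corollary 4.1 holds for every trend, however smooth. When the trend is constant, $\ell_0$-penalized least squares has mean square error $O(\log N/N)$ on the same cartoons [4]. The barrier can also be passed when an unknown trend has to be separated.

**Proposition 6.1** *Let $\mathcal F$ be the set of pairs $(c,s)$ in which $c$ has zero sum and at most $K$ jumps, and $|\Delta s_i|\le L/N^2$ for $1<i<N$. Let $(c^*,s^*)\in\mathcal F$. For large $N$, with probability at least $1-N^{-2}$, some pair in $\mathcal F$ satisfies*

$$\Big|\sum_{i\in J}(f-c-s)_i\Big|\le3\sqrt{|J|\log N}\quad\text{for all intervals }J\subset[1,N],$$

*and every such pair has $\mathcal E/N\le C(K,L)(\log N/N)^{4/5}$.*

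This estimator uses $K$ and $L$, and serves only as a benchmark.

## 7 Conclusions

Under white noise, on cartoons with boundedly many bounded jumps and Lipschitz trends, the best worst-case exponent of model (1) with reflective BC is $2/3$. The convex predictor attains it up to a logarithm. No admissible penalty, trend regularizer or parameter rule improves it for global minimizers.

The lower bound does not cover non-global stationary points with jumps on the flat part of the MC penalty. The ADMM corrector of [6] may return such points, and we make no claim about their error. Any polynomial worst-case gain over the predictor would have to come from points that do not minimize (1) globally. We also leave open whether the logarithm in Theorem 5.1 is needed, and whether a nonconvex penalty attains $\alpha_p$ for finite $p$.

## Appendix

Let $\Omega$ be the event that $|\sum_J\xi_i|\le3\sqrt{|J|\log N}$ for all intervals $J\subset[1,N]$. A union bound gives $\mathbb P(\Omega)\ge1-N^{-2}$. We use two elementary facts about sequences:

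$$x_{i+t}+x_{i-t}-2x_i=\sum_{|j|<t}(t-|j|)\Delta x_{i+j}\qquad(t\ge1), \tag{8}$$

$$|\nabla x_i|\le\frac{2\|x\|_\infty}{t+1}+\sum_{j=i+1}^{i+t}|\Delta x_j|\qquad(t\ge0). \tag{9}$$

The weights in (8) sum to $t^2$. Inequality (9) follows by comparing $\nabla x_i$ with the mean of $\nabla x_i,\dots,\nabla x_{i+t}$. A *run* of a set of integers is a maximal interval contained in it.

### Proof of Lemma 4.1

By the Cauchy–Schwarz inequality, $\sum_I|e_i|$ and $\sum_I|\eta_i|$ are both below $hw/4$. Together with (3), this bounds the oscillation of $g$ on $I$ by $33hw$.

We next use the Hardy–Littlewood covering argument. Call $i\in I$ *good* if $\sum_J|e_j|\le h|J|/2$ for every interval $J\subset I$ containing $i$. The other points are covered by intervals that violate this inequality, and a minimal subcover meets each point at most twice. Their number is therefore at most $(4/h)\sum_I|e_i|<w$.

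So each block contains a good point. Choose one in each block, and let $i_-$ and $i_+$ be the first and last. At good points $|e_i|\le h/2$. Hence $c$ changes by at least $h$ between successive chosen points, with alternating signs. This proves the first statement. By subadditivity it also gives

$$\sum_{i_-\le i<i_+}\phi(|\nabla c_i|)\ge31\phi(h). \tag{10}$$

Let $P=\Sigma c$. On $[i_-,i_+]$ its oscillation is at most $2hw$, and goodness of the endpoints gives

$$|P_i-P_{i_-}|\le2h(i-i_-),\qquad |P_i-P_{i_+}|\le2h(i_+-i).$$

Consequently,

$$T_i=\min\Big\{P_{i_-}+2h(i-i_-),\ \max_{[i_-,i_+]}P,\ P_{i_+}+2h(i_+-i)\Big\}$$

dominates $P$ there and agrees with it at both ends. Let $v=T-P$ on $[i_-,i_+]$ and $v=0$ elsewhere. This is a move with $0\le v\le2hw$.

On $(i_-,i_+]$ the new cartoon $c_i'=T_i-T_{i-1}$ is nonincreasing, lies in $[-2h,2h]$ and takes at most five values. Since $\phi(t)\le\lceil t/h\rceil\phi(h)$, its interior jumps cost at most $8\phi(h)$. We have $|c_{i_\pm}|\le3h/2$. So the new jump at $i_-$ costs at most $4\phi(h)$, and the cost at $i_+$ rises by at most $4\phi(h)$. By (10), $\Phi$ falls by at least $15\phi(h)$.

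The same construction applied to $-P$ gives a move with $-2hw\le v\le0$ and the same saving. If $g_{i_-}\le0$, use the first move, which gives $g_i\le g_i'\le35hw$ on $I$. Otherwise use the second, which gives $-35hw\le g_i'\le g_i$. □

### Proof of Lemma 4.2

The cell is steep if the following three independent events occur:

$$\max_{t\le2\ell}|W_t-W_{2\ell}|\le2\sqrt\ell,\qquad W_{4\ell}-W_{2\ell}\ge10\sqrt\ell,\qquad \max_{4\ell\le t\le6\ell}|W_t-W_{4\ell}|\le2\sqrt\ell .$$

By Kolmogorov's inequality we may take $\pi_0=\frac14\mathbb P(\xi_1\ge\sqrt{50})$.

The error assumption gives $\sum|e_i+\eta_i|<4\sqrt\ell$ on the cell. By (3), $g_{j+t}-g_{j+t'}\ge2\sqrt\ell$ whenever $0\le t\le2\ell$ and $4\ell\le t'\le6\ell$. Thus either $g\ge\sqrt\ell$ on $[j,j+2\ell]$, or $g\le-\sqrt\ell$ on $[j+4\ell,j+6\ell]$.

On that interval let $v$ be the symmetric tent of height $\sqrt\ell$, with sign opposite to $g$. The nonzero values of $|\Delta v|$ are $\ell^{-1/2}$, $2\ell^{-1/2}$ and $\ell^{-1/2}$, which gives the bound on $\Phi$. Finally, $|g_i|^p-|g_i+v_i|^p\ge|v_i|^p$, and $|v_i|\ge\sqrt\ell/2$ at $\ell$ or more points. □

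### Proof of Theorem 5.1

By Slater's condition, the bound on $g$ in (7) has a multiplier $\lambda\ge0$. If $\lambda>0$, the first statement holds with $\gamma_1=\mu/\lambda$ and $\gamma_2=1/\lambda$. If $\lambda=0$, the optimal cost is zero, and so $\|\Sigma(f-\bar f)\|_\infty\le r$. The middle entry of this vector is Gaussian with variance of order $N$, so this event has probability $O(r/\sqrt N)=o(1)$.

We now work on $\Omega$, with $N$ large. Put

$$m=\lfloor\varepsilon\ell\rfloor,\qquad b=r/m^2=\mu m^2,\qquad \rho=r/\ell .$$

Note that $r/\ell^2\asymp1/N$, $\rho\asymp(\log N/N)^{1/3}$ and $N\rho^2\asymp r$. Constants $C$ may depend on $K,V,L$. Until the last step they do not depend on $\varepsilon$.

*A reference trend.* Extend $\xi$ by $\xi_{1-i}=\xi_i$ and $2N$-periodicity. Let $A$ be the centred moving average over $2\ell+1$ samples, and put $s^0=s^*+A^2\xi$. The extended noise has sums at most $6\sqrt{|J|\log N}$ in modulus over intervals with $|J|\le N$. Hence $|A^2\xi|\le C\rho$ and $|\nabla A^2\xi|\le C\rho/\ell$.

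The primitive $W$ of the extended noise, with $W_0=0$, is odd. Therefore $\Sigma A^2\xi=A^2W$, and $|A^2W-W|\le6\sqrt{2\ell\log N}\le r/2$. By symmetry, $A^2$ preserves the sum over $[1,N]$. With $\theta^0=\nabla s^0$, we obtain

$$\sum_is_i^0=\sum_if_i,\quad \|\Sigma(f-c^*-s^0)\|_\infty\le\frac r2,\quad \|s^0-s^*\|_\infty\le C\rho,\quad |\theta^0|\le\frac{Cr}{\ell^2}. \tag{11}$$

We take $\varepsilon$ small enough that $|\theta^0|\le b$.

*Optimality conditions.* For a solution of (7), put $u=\nabla c$ and $\theta=\nabla s$, and let $u^*=\nabla c^*$. Set these sequences, $\theta^0$ and $g$ to zero at the indices $0$ and $N$. This is harmless, since $g_N$ does not enter $\mathrm D^Tg$. In the variables $(\theta,g)$, problem (7) minimizes

$$\mu\|\Delta g-\theta+\nabla f\|_1+\tfrac12\sum_{i=1}^N(\theta_i-\theta_{i-1})^2\qquad\text{subject to } |g_i|\le r.$$

So there is $q$, with $q_0=q_N=0$, such that

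$$q=-\Delta\theta,\qquad |q_i|\le\mu,\qquad q_iu_i=\mu|u_i|,\qquad -g_i\Delta q_i=r|\Delta q_i|. \tag{12}$$

Let $U=\Sigma(c+s-c^*-s^0)$. Then $U_0=U_N=0$, and $|U-g|\le r/2$ by (11). Therefore

$$|U_i|\le2r,\qquad -U_i\Delta q_i\ge\tfrac r2|\Delta q_i|,\qquad \Delta U=u-u^*+\theta-\theta^0. \tag{13}$$

Extend all sequences in (12) and (13) to be odd and $2N$-periodic. The relations then hold on $\mathbb Z$. Let $S$ be the support of the extended $u^*$.

*The slope of the trend is bounded.* We claim that $\Theta:=\|\theta\|_\infty\le Cb$. Assume $\Theta\ge4b$. By oddness, $\theta_{i_0}=\Theta$ for some $i_0$. By (8) and maximality, $\theta\ge\Theta-\mu m^2=\Theta-b$ on $J=[i_0-m,i_0+m]$. So $J$ contains no multiple of $N$, and hence at most $K$ points of $S$.

Let $B=\{i\in J:q_i>-\mu\}$. On $B\setminus S$ we have $u_i\ge0$, and so $\Delta U_i\ge\Theta-2b\ge\Theta/2$.

Consider a run $(i_-,i_+)$ of $B$ with $i_\pm\in J$, and suppose that it misses $S$. We have $q_{i_\pm}=-\mu$ and $\Delta q_{i_\pm}>0$, so $U_{i_\pm}<0$ by (13). Since $U$ is convex on $[i_-,i_+]$, it is negative throughout. Then (13) makes $q$ convex there. This gives $q\le-\mu$ on the run, a contradiction.

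Thus $B$ has at most $K+2$ runs, and $B\setminus S$ has at most $2K+2$. By (8) and $|U|\le2r$, each run of $B\setminus S$ has length at most $8\sqrt{r/\Theta}=8m\sqrt{b/\Theta}$. Since $\Delta\theta=\mu$ on $J\setminus B$, (8) also gives

$$0\ge\theta_{i_0+m}+\theta_{i_0-m}-2\Theta\ge\mu m^2-2\mu m|B|.$$

Hence $m\le2|B|\le2K+32(K+1)m\sqrt{b/\Theta}$. For $m\ge4K$ this proves the claim. In particular, $\Theta^2\le Cb^2=C\mu r$.

*There are no jumps far from $S$.* We use a cut-off energy estimate of Caccioppoli type. Let $\mathrm{dist}(i_0,S)>\ell$, and put $d_i=(\ell-|i-i_0|)_+$ and $\chi_i=d_i^2/\ell^2$. Define

$$X=\sum_i\chi_i|\Delta q_i|,\qquad Y=\sum_i\frac{\chi_i+\chi_{i+1}}2(\nabla\theta_i)^2 .$$

The product rule and summation by parts give

$$\Delta(\chi q)_i=\chi_i\Delta q_i+q_i\Delta\chi_i+\nabla\chi_i\nabla q_i+\nabla\chi_{i-1}\nabla q_{i-1},\qquad \sum\chi q\theta=Y-\tfrac12\sum\theta^2\Delta\chi .$$

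Multiply the first identity by $U_i$ and sum. Since $\chi u^*=0$, the left side becomes $\sum\chi q(u+\theta-\theta^0)$. Using $qu\ge0$ and (13), we get

$$\tfrac r2X+Y\le\big(\tfrac12\Theta^2+2r\mu\big)\sum|\Delta\chi|+\mu\|\theta^0\|_\infty\sum\chi+4r\sum|\nabla\chi||\nabla q|. \tag{14}$$

We have $\sum|\Delta\chi|\le8/\ell$ and $\sum\chi\le2\ell$. So the first two terms on the right are at most $C\mu r/\ell$.

The last sum has at most $2\ell$ nonzero terms, and $|\nabla\chi_i|\le(2d_i+1)/\ell^2$. Apply (9) to $q$ with $t=\lfloor\tau d_i\rfloor$, where $\tau=1/192$. For fixed $j$, the indices $i$ with $i<j\le i+\tau d_i$ satisfy $1\le d_i\le2d_j$, and there are at most $2\tau d_j$ of them. Hence

$$\sum|\nabla\chi||\nabla q|\le\frac{12\mu}{\tau\ell}+12\tau X .$$

Substituting in (14) gives $\frac r4X+Y\le C\mu r/\ell$.

Now $\chi\ge1/4$ within distance $\ell/2$ of $i_0$. So (9), with $t=\lfloor\ell/4\rfloor$, gives $|\nabla q|\le C\mu/\ell$ within distance $\ell/4$.

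Suppose that $u_{i_0}\ne0$. Then $|q_{i_0}|=\mu$, so $\Delta\theta=-q$ has constant sign and modulus at least $\mu/2$ within distance $\ell/C$ of $i_0$. This forces $Y\ge\mu^2\ell^3/C$. Hence $\mu\ell^4\le Cr$, that is, $(\ell/m)^4\le C$. We fix $\varepsilon$ so small that this is impossible, which proves the second statement.

*The errors.* With $\varepsilon$ fixed, $|\theta|+|\theta^0|\le C/N$. Put $\eta^0=s-s^0$, so that $e_i+\eta_i^0=U_i-U_{i-1}$. Let $Z$ be the set of points of $[1,N]$ within distance $2\ell$ of $S$. It has at most $K$ runs and at most $K(4\ell+1)$ points.

For $i\notin Z$, (9) with $t=\ell$ and (13) give $|e_i+\eta_i^0|\le C\rho$. On each run of $[1,N]\setminus Z$ the error $e$ is constant, so $\eta^0$ oscillates by at most $C\rho$ there. The steps that begin or end in $Z$ change $\eta^0$ by at most $C\ell/N\le C\rho$ in total. Since $\sum\eta_i^0=0$, we get $\|\eta^0\|_\infty\le C\rho$. By (11), $\|s-s^*\|_\infty\le C\rho$.

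By (11) again, the pair $(c^*+s^0-\bar f,\ \bar f)$ is feasible for (7). Comparing costs gives $\mathrm{TV}(c)\le C$. Therefore

$$\|e+\eta^0\|_2^2=-\sum_{i=1}^{N-1}U_i\Delta U_i\le2r\big(\mathrm{TV}(c)+V+C\big)\le Cr .$$

Thus $\mathcal E\le Cr+CN\rho^2\le CN^{1/3}(\log N)^{2/3}$. □

### Proof of Theorem 5.2

*Splitting the noise.* Let $\zeta=\xi-\bar\xi$ and $r>0$. We construct a zero-sum vector $z$ with

$$\|\Sigma(\zeta-z)\|_\infty\le r,\qquad \mathbb E\|z\|_2^2\le CN/r^2,\qquad \mathbb E\,\mathrm{TV}(z)\le CN/r^3. \tag{15}$$

Let $\bar\xi_I$ be the mean of $\xi$ on $I$. Starting from $[1,N]$, bisect an interval $I$ as evenly as possible whenever a partial sum of $\xi-\bar\xi_I$ from its left end exceeds $r$ in modulus. Put $z=\bar\xi_I-\bar\xi$ on each final interval. The first property then holds, and $z=0$ if no bisection occurs. Otherwise,

$$\|z\|_2^2\le\sum_{I\text{ final}}|I|\,\bar\xi_I^{\,2},\qquad \mathrm{TV}(z)\le2\sum_{I\text{ final}}|\bar\xi_I| .$$

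A proper subinterval $I$ is final only if its parent, of length at most $3|I|$, was bisected. By the Brownian bridge tail bound, this has probability at most $2e^{-2r^2/(3|I|)}$. The full bisection tree has at most $2N2^{-j}$ intervals with length in $[2^j,2^{j+1})$. By the Cauchy–Schwarz inequality, the two expectations are at most

$$CN\sum_{j\ge0}2^{-j\nu}e^{-r^2/(6\cdot2^j)}\le CNr^{-2\nu},$$

with $\nu=1$ and $\nu=3/2$, respectively. This proves (15).

*The basic inequality.* Take $r=N^{\beta_p/2}$ and $M=N/r^2$, so that $M\ge r$. By Markov's inequality, with probability at least $1-\delta$ the event $\Omega$ holds together with $\|z\|_2^2\le CM$ and $\mathrm{TV}(z)\le CM/r$.

A minimizer has $s=\bar f$, so $\|\eta\|_2^2\le9\log N$. Setting $g_0=g_N=0$, we have $g=\Sigma(e-\zeta)$. Let $G=\|g\|_\infty$. Comparison with the cartoon $c^*+z$ gives $\mathrm{TV}(e)\le CM/r$. For finite $p$ this uses $\gamma_1=r^{p+3}$. For $p=\infty$ we have $\gamma_1=r=M$, and the comparison also gives $G\le Cr$. Summation by parts yields

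$$\|e\|_2^2=\langle e,z\rangle+\langle e,\zeta-z\rangle-\sum_ig_i\nabla e_i\le C\sqrt M\,\|e\|_2+CM-\sum_ig_i\nabla e_i. \tag{16}$$

For $p=\infty$ the last term is at most $G\,\mathrm{TV}(e)\le CM$, which completes that case.

*Finite $p$.* Optimality gives $q$ with $q_0=q_N=0$ and

$$q_i\in\gamma_1\,\partial|\cdot|(\nabla c_i),\qquad -\Delta q_i\in\partial\big(|\cdot|^p/p\big)(g_i).$$

At an upward jump of $c$ the sequence $q$ is maximal, so $g_i\ge0$. Likewise $g_i\le0$ at a downward jump. Hence $-\sum g_i\nabla e_i\le VG$, and (16) gives $\|e\|_2^2\le C(M+G)$.

Suppose that $G\ge M$. Then $\|e\|_2^2+\log N\le CG$, so on $\Omega$ we have $|g_i-g_j|\le C\sqrt{G|i-j|}$. For some integer $t\ge G/C$, the sequence $g$ therefore keeps its sign and has modulus at least $G/2$ within distance $t$ of a point where $|g|=G$. This range lies inside $[1,N-1]$, because $g_0=g_N=0$. Applying (8) to $q$ gives

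$$t^2(G/2)^{p-1}\le4\gamma_1=4M^{p+1}.$$

So $G\le CM$ in all cases, and $\mathcal E\le CM=CN^{1-\beta_p}$. □

### Proof of Proposition 6.1

On $\Omega$ the true pair satisfies the constraint. Any other such pair has $|\sum_J(e+\eta)_i|\le6\sqrt{|J|\log N}$ for all intervals $J$. Moreover, $|\Delta\eta|\le2L/N^2$, and $e$ has at most $2K+1$ constant pieces. Put $t=\lceil N^{4/5}(\log N)^{1/5}\rceil$ and $\rho=(\log N/N)^{2/5}$.

Consider $2t$ consecutive samples inside one piece. There $e+\eta$ has second differences $O(\rho/t^2)$, and its mean on each half is $O(\rho)$. So $|e+\eta|\le C\rho$ and $|\nabla\eta|\le C\rho/t$ on these samples. Thus $\eta$ oscillates by at most $C\rho$ on every piece of length at least $2t$, and such a piece exists for large $N$.

The remaining pieces have total length at most $(4K+2)t$. The bound on $\Delta\eta$ therefore extends $|\nabla\eta|\le C\rho/t$ to all indices. It follows that $\eta$ oscillates by at most $C\rho$ on $[1,N]$. Since $\sum e_i=0$, we have $|\bar\eta|\le6\sqrt{\log N/N}$, and so $\|\eta\|_\infty\le C\rho$.

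On each piece $J$ the constraint now gives $|e|\le C\rho+6\sqrt{\log N/|J|}$. Summing the squares yields $\mathcal E\le CN\rho^2+C\log N$. □
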